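\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Limits of Clustering for Oblivious Matrix Multiplication Schemes on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Clustering...}
\institute{}
\maketitle

\begin{abstract}
We study how much can be gained from clustering when multiplying two $n\times n$ $0-1$ matrices on the congested clique. Let the rows of the first matrix have a minimum spanning tree of Hamming cost $M=n^{1+\mu}$, $\mu>0$. Our lower bounds concern \emph{linear schemes}, in which the nodes multiply matrices of one common format whose entries are fixed linear forms in the inputs. They also concern the subclass of \emph{block schemes}, which apply a bilinear algorithm to blocks of the inputs. We prove that for $M\ge n^{2-\delta}$, where $\delta=(1-\frac2\omega)(\frac3\omega-1)$, every block scheme needs $\Omega(n^{1-2/\omega})$ rounds, as for unclustered data. Next, assuming the recently announced optimality of the rectangular matrix multiplication exponents, we prove that block schemes need $n^{\Omega(\mu^2)}$ rounds and linear schemes need $n^{\Omega(\mu^4)}$ rounds. We also give an unconditional protocol, based on a block scheme, that uses $\tilde O(n^{7\mu^2})$ rounds with high probability. So, under the assumption, the optimal exponent for block schemes is $\Theta(\mu^2)$.
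\end{abstract}
\begin{keywords}
Boolean matrix product, Hamming space, minimum spanning tree (MST), congested clique, bilinear algorithm, lower bound.
\end{keywords}

\section{Introduction}

The congested clique of Lotker \emph{et al.} \cite{LPPP} consists of $n$ nodes working in synchronous rounds. In a round, every node may send an $O(\log n)$-bit message to every other node. Local computation is free, and only the rounds are counted. In the matrix multiplication problem, node $i$ starts with the $i$-th rows of two $n\times n$ matrices $A$, $B$ and has to learn the $i$-th row of their product.

Censor-Hillel \emph{et al.} solved this problem over rings in $O(n^{1-2/\omega+\epsilon})$ rounds \cite{CK}, where $\omega$ is the exponent of matrix multiplication. By the recent bound $\omega\le 9/4$ \cite{O1,ABZ}, this is $O(n^{1/9+\epsilon})$. Fewer rounds suffice for rectangular \cite{LG} and for sparse \cite{CDKL} matrices.

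Another tractable case is that of clustered data. Let $M$ be the cost of a minimum spanning tree (MST) of the rows of a $0-1$ matrix $A$ in the Hamming metric. Bj\"orklund and Lingas computed the Boolean product sequentially in $\tilde O(n(n+M))$ time \cite{BL}. Lingas obtained $\tilde O(\sqrt{M/n+1})$ rounds on the congested clique \cite{Li}. Subtracting from each row of $A$ its parent in the tree leaves $O(n+M)$ nonzero entries. So the core of the problem is the product of a sparse matrix and a dense one, and Theorem~8 in \cite{CDKL} lowers the square root to a cube root.

Two questions arise. First, the protocol of \cite{Li} beats the general one only for small $M$. Could a better protocol profit from any polynomial amount of clustering, i.e., from $M\le n^{2-\epsilon}$? This looks plausible, since Alman and Vassilevska Williams \cite{AV} have recently shown that a fast algorithm for \emph{thin} products can be pruned so as to profit from sparsity. Second, the motivation in \cite{Li} was the lack of $n^{o(1)}$-round protocols for general matrices. Can $n^{o(1)}$ rounds be reached for $M=n^{1+\mu}$ with some fixed $\mu>0$?

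We answer both questions for algebraic protocols in which the sparse-by-dense product is computed by a fixed identity. We call them \emph{linear schemes}, and \emph{block schemes} if the identity is a bilinear algorithm applied to blocks (see Section~\ref{sec:schemes}). Up to load balancing, the multiplication steps in \cite{CK,CDKL,Li} are block schemes. The hard inputs are random matrices with about $n^{\mu}$ ones per row.

The answer to the first question is negative for block schemes. For $\mu\ge1-\delta$, where $\delta=(1-\frac2\omega)(\frac3\omega-1)$, they need $\Omega(n^{1-2/\omega})$ rounds (Theorem~\ref{theo:dense}). This matches the exponent in \cite{CK}. The theorem uses no assumption, though it has content only if $\omega>2$. For the announced value $\omega=9/4$ \cite{O2}, it gives $\Omega(n^{1/9})$ rounds already for $M=n^{2-1/27}$.

For the second question, we assume that the known upper bounds on the rectangular exponents \cite{ABZ,Uz} are optimal, as announced in \cite{VW}. Then block schemes need $\Omega(n^{\mu^2/(4+4\mu)})$ rounds for $\mu\le\frac12$ (Theorem~\ref{theo:block}), and all linear schemes need $\Omega(n^{\mu^4/288})$ rounds (Theorem~\ref{theo:linear}). So the answer is again negative.

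The quadratic dependence on $\mu$ for block schemes is the right one. We construct bilinear algorithms with sparse left factors and derive a protocol that uses $\tilde O(n^{7\mu^2})$ rounds with high probability (w.h.p.), without any assumption (Theorem~\ref{theo:upper}). For $\mu<1/21$, this improves on both exponents $\mu/2$ and $\mu/3$ mentioned above.

We have not obtained lower bounds for unrestricted protocols. In particular, ours do not cover linear maps chosen after seeing the nonzero pattern, local computations other than matrix products, or methods specific to the Boolean semiring.

Section 2 defines the schemes and collects the facts we use. Section 3 gives the protocol, and Section 4 the lower bounds.

\section{Preliminaries}

We write $\langle x,y,z\rangle$ for the tensor of the product of an $x\times y$ matrix and a $y\times z$ matrix over a fixed field $\F$. We write $S\le T$ if $S$ is a restriction of $T$, and $r\odot S$ for the direct sum of $r$ copies of $S$.

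A \emph{bilinear algorithm} for $\langle x,y,z\rangle$ forms $r$ products, each of a linear form in the left matrix and a linear form in the right one. It obtains each output as a linear combination of these products. The least possible $r$ is the rank, and always $r\ge\max\{xy,yz,xz\}$. The \emph{weight} $w_t$ of the $t$-th product is the number of variables in its left form.

The exponent $\omega(1,1,k)$ is the infimum of all $\tau$ with $\rk\langle q,q,\lceil q^k\rceil\rangle=O(q^\tau)$, and $\omega=\omega(1,1,1)$. Recall that $2\le\omega<2.4$.

The next fact is Strassen's duality theorem applied to $\langle2,2,2\rangle$. The condition on $\theta_3$ is obtained by permuting the three tensor factors cyclically.

\begin{fact}\label{fact:spec}\cite{St88}
There is a nonnegative function $\phi$ on tensors over $\F$ that is monotone under restriction, additive under direct sums, and satisfies $\phi(\langle x,y,z\rangle)=x^{\theta_1}y^{\theta_2}z^{\theta_3}$ for all $x,y,z$. Here $0\le\theta_i\le1$, $\theta_1+\theta_2+\theta_3=\omega$ and $\theta_3\le\omega/3$.
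\end{fact}

It is known that $\omega(1,1,k)\le k+1+\frac1{4k}$ for $k\ge\frac12$ \cite{ABZ,Uz}. Tightness of the rectangular bounds has been announced in \cite{VW}, building on \cite{O2}; see the account in \cite{Lee}. We have not verified that proof, so we treat the statement as a hypothesis. It is used only in Sections~\ref{sec:block} and~\ref{sec:linear}.

\medskip\noindent
\textbf{Hypothesis H.} \emph{Over $\F$, we have $\omega(1,1,k)\ge k+1+\frac1{4k}$ for all $k\ge\frac12$.}

\begin{lemma}\label{lem:H}
Assume H. For positive integers $q,p$ and any $P\ge\max\{q,p,2\}$,
$$\rk\langle q,q,p\rangle\ge qp\,\exp\Big(\frac{\ln^2q}{4\ln P}\Big).$$
\end{lemma}
\begin{proof}
The case $q=1$ is trivial. Otherwise put $k=\log_qp$. Rank is submultiplicative, so $\rk\langle q,q,p\rangle\ge q^{\omega(1,1,k)}$. This settles the case $k\ge\frac12$. If $k<\frac12$, the rank is at least $q^2\ge qp\sqrt q$, while the exponential is at most $q^{1/4}$. \qed
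\end{proof}

\subsection{Routing and Spanning Trees}

\begin{fact}\label{fact:route}(\cite{Le}; see Lemma 1 in \cite{Li})
If each node is the source and the destination of $O(n)$ messages, then all of them can be delivered in $O(1)$ rounds.
\end{fact}

\begin{fact}\label{fact:mst}(see Theorems 2 and 3 in \cite{Li})
Let $M$ be the cost of an MST of the rows of $A$. W.h.p., a spanning tree of cost at most $3M+3n$ can be found in $O(\log^3n)$ rounds, and the Boolean product of $A$ and $B$ in $\tilde O(\sqrt{M/n+1})$ rounds.
\end{fact}

\subsection{Schemes}\label{sec:schemes}

A \emph{linear scheme} of format $(a,b,c)$, where $a,b,c\le n$, consists of linear maps
$$\alpha_t:\F^{n\times n}\to\F^{a\times b},\quad \beta_t:\F^{n\times n}\to\F^{b\times c},\quad \gamma_t:\F^{a\times c}\to\F^{n\times n},\qquad t=1,\dots,r,$$
such that $AB=\sum_t\gamma_t\big(\alpha_t(A)\beta_t(B)\big)$ for all $A,B$. Each of the $r$ products is computed by a single node. This node receives the \emph{nonzero} entries of $\alpha_t(A)$ and all entries of $\beta_t(B)$, and it sends out all entries of the result. We charge nothing for evaluating the linear maps.

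Fix an integer $\rho=n^\mu$ with $2\le\rho\le n/2$, and put $\sigma=\rho/n$. Let the entries of $A$ be independent, equal to $1$ with probability $\sigma$ and to $0$ otherwise. Any path through the rows costs at most twice the number of ones, so $M=O(n^{1+\mu})$ w.h.p. Let $\ell_t$ be $bc+ac$ plus the expected number of nonzero entries of $\alpha_t(A)$. The \emph{cost} of the scheme is the least $R$ such that
\begin{equation}\label{eq:cost}
\ell_t\le Rn\ \text{ for all }t,\qquad\sum_t\ell_t\le Rn^2 .
\end{equation}
With one message per field element, a scheme of cost $R$ takes $\Omega(R)$ expected rounds, however its products are assigned to the nodes. Since $rac\ge n^2$, we have $R\ge1$.

A \emph{block scheme} is a linear scheme given by a bilinear algorithm for some $\langle x,y,z\rangle$ with $x,y,z\le n$. The matrix $A$ is cut as evenly as possible into an $x\times y$ array of blocks, and $B$ into a $y\times z$ array. The blocks are padded with zeros to equal sizes and substituted for the variables. For example, the trivial algorithm with $x\approx\sqrt\rho$, $y=1$, $z\approx n/x$ has cost $O(\sqrt\rho)$, as in \cite{Li}. A fast algorithm with $x=y=z\approx n^{1/\omega}$ gives the bound of \cite{CK}.

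\begin{lemma}\label{lem:form}
A linear form in exactly $s$ entries of the random matrix $A$ is nonzero with probability at least $\frac18\min\{1,\sigma s\}$.
\end{lemma}
\begin{proof}
Choose $s'=\min\{s,\lfloor\frac1{2\sigma}\rfloor\}$ of the entries and fix the others. If the fixed ones contribute a nonzero value, it suffices that all chosen entries are $0$, which has probability at least $\frac12$. Otherwise, it suffices that exactly one of them is $1$, which has probability at least $\sigma s'/2$. Finally, $\sigma s'\ge\min\{\sigma s,\frac14\}$. \qed
\end{proof}

\section{A Protocol with an Exponent Quadratic in $\mu$}

We need a bilinear algorithm for $\langle Q,Q,p\rangle$ that has not many more than $Qp$ products, each of weight about $Q$ rather than $Q^2$. We start from M\"obius inversion, as in fast subset convolution \cite{BHKK}. We multiply the resulting identity by its transpose, as in \cite{Co,St87}, and isolate disjoint blocks in the spirit of the laser method \cite{St87}. All isolated blocks receive the same left matrix.

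\begin{lemma}\label{lem:alg}
Let $1\le k\le m$, $N=4m$ and $Q=3^k$. For some $p$, there is a bilinear algorithm for $\langle Q,Q,p\rangle$ with integer coefficients and at most $16^N$ products, each of weight at most $2Q+2N+5$, such that $K=16^N/(Qp)$ satisfies
$$1\le K=O\big(N^2e^{3k^2/(4m)}\big).$$
\end{lemma}
\begin{proof}
Consider words in $\{0,1,2,3\}^N$. The support of a word $w$ is the set of its nonzero positions, and the size $|w|$ is their number. Write $u\preceq w$ if $w$ agrees with $u$ on $\supp u$. Write $u\sqcup v$ for the sum of two words with disjoint supports.

Put $d=3m-k$. Below, $u,u'$ have size $k$, the words $v,v'$ have size $d$, the words $s,s'$ have size $3m$, and $w,w'$ have size at most $3m$. We have
\begin{equation}\label{eq:mob}
\sum_{w:\ u\preceq w,\ v\preceq w,\ w\preceq s}(-1)^{|s|-|w|}=\begin{cases}1&\text{if }s=u\sqcup v,\\0&\text{otherwise.}\end{cases}
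\end{equation}
Indeed, the sum is empty unless $u,v\preceq s$. In that case, it is an alternating sum over the subsets of $\supp s\setminus(\supp u\cup\supp v)$. As $|s|=|u|+|v|$, this set is empty exactly when $s=u\sqcup v$.

For arrays of variables $X[u,u']$ and $Y[v,s']$, define
\begin{align*}
\hat X(w,w')&=\sum_{u\preceq w,\ u'\preceq w'}X[u,u'],\\
\hat Y(w,w')&=\sum_{v\preceq w,\ s'\succeq w'}(-1)^{|s'|-|w'|}\,Y[v,s'],\\
Z[s,v']&=\sum_{w\preceq s,\ w'\succeq v'}(-1)^{|s|-|w|}\,\hat X(w,w')\,\hat Y(w,w').
\end{align*}
This takes at most $16^N$ products. Two applications of (\ref{eq:mob}) give
\begin{equation}\label{eq:Z}
Z[s,v']=\sum_{u\sqcup v=s}\ \sum_{u'\sqcup v'=s'}X[u,u']\,Y[v,s'].
\end{equation}

Form a bipartite graph whose left vertices are the pairs $(V,S')$ and whose right vertices are the pairs $(S,V')$. Here $V,V'$ are sets of $d$ positions and $S,S'$ are sets of $3m$ positions. Join $(V,S')$ to $(S,V')$ if $V\subset S$ and $V'\subset S'$, and label the edge by $(S\setminus V,S'\setminus V')$. Each side has $g=\binom Nd\binom N{3m}$ vertices, and each vertex has degree $\Delta=\binom{m+k}k\binom{3m}k$. Edges sharing a vertex have different labels.

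Select each label independently with probability $\frac1{4\Delta}$. Call an edge \emph{isolated} if its label is selected and no adjacent edge has a selected label. This has probability at least $\frac1{8\Delta}$. The number $J$ of isolated edges is at most $g$ and has expectation at least $g/8$. Hence, $J\ge g/16$ with probability at least $\frac1{16}$.

For given $w,w'$, count the selected labels $(U,U')$ with $U\subseteq\supp w$ and $U'\subseteq\supp w'$. This count is binomial with mean at most $\binom{3m}k^2/(4\Delta)\le Q/4$. A binomial variable reaches a value $\tau$ of at least six times its mean with probability at most $2^{-\tau}$. There are at most $2^{2N}$ pairs of supports. So, except with probability at most $\frac1{32}$, all counts are at most $2Q+2N+5$. Fix a selection with this property and with $J\ge g/16$.

Let $\bar u\in\{1,2,3\}^k$ be $u$ with its zeros deleted. We multiply a $Q\times Q$ matrix $F$ by a $Q\times p$ matrix $G$, where $p=J\cdot9^d$. A column index $j$ of $G$ consists of an isolated edge, joining $(V,S')$ and $(S,V')$, together with words $v,v'$ having supports $V,V'$.

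Set $X[u,u']=F_{\bar u,\bar u'}$ if $(\supp u,\supp u')$ is selected. For each $j$ and each $u'$ with support $S'\setminus V'$, set $Y[v,u'\sqcup v']=G_{\bar u',j}$. This is consistent because the isolated edges form a matching. Set all remaining variables to $0$.

Let $u$ have support $S\setminus V$, and apply (\ref{eq:Z}) to $Z[u\sqcup v,v']$. The isolated edge is the only edge at $(S,V')$ with a selected label. Therefore, $Z[u\sqcup v,v']=(FG)_{\bar u,j}$. The weights are bounded by the counts above.

It remains to estimate $K$. Put $\lambda_i=\binom Ni3^i$, so that $\lambda_d\lambda_{3m}/16\le Qp\le\lambda_d\lambda_{3m}\le16^N$. The numbers $\lambda_i$ sum to $4^N$ and the largest is $\lambda_{3m}$, so $\lambda_{3m}\ge4^N/(N+1)$. Moreover,
$$\frac{\lambda_{3m}}{\lambda_d}=\prod_{i=1}^k\frac{3(m+i)}{3m-i+1}\le\exp\sum_{i=1}^k\Big(\frac im+\frac{i-1}{2m}\Big)\le\exp\Big(\frac{3k^2}{4m}+\frac14\Big).$$
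The bound on $K$ follows. \qed
\end{proof}

The following protocol applies this algorithm to blocks. We assume that $n$ is sufficiently large. All arithmetic on matrix entries is modulo $n+1$, which determines the integer product $AB$.

\par\vskip 5pt\noindent
{\bf protocol} $CODED(A,B)$
\par\noindent
{\em Input}: $0-1$ matrices $A,B$ of size $n\times n$, with the $i$-th rows at node $i$.
\par\noindent
{\em Output}: Their Boolean product, with the $i$-th row at node $i$.
\begin{enumerate}
\item A rooted spanning tree of the rows of $A$ is found by Fact~\ref{fact:mst} and made known to all nodes. Node $j$ collects the $j$-th columns of $A$ and $B$. It computes the $j$-th column of the matrix $D$ obtained from $A$ by subtracting from each non-root row its parent row.

\item The numbers of nonzero entries in the rows and columns of $D$ are announced. Let $\rho\ge2$ be the least integer such that $D$ has at most $\rho n$ of them. If $\rho>n^{1/14}$, the product is computed by Fact~\ref{fact:mst} and the protocol stops.

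\item Each row and each column of $D$ is split into as few pieces as possible with at most $\rho$ nonzero entries each. This gives a matrix $D'$ with at most $2n$ rows and at most $2n$ columns. The matrix $B'$ arises from $B$ by repeating the $i$-th row once for each piece of the $i$-th column of $D$.

\item All nodes construct the same algorithm from Lemma~\ref{lem:alg}, with $k=\lceil\log_3\rho\rceil$ and $m=\lfloor\frac1{16}\log_2n\rfloor$. Its products are assigned to distinct nodes. Each row and each column of $D'$ gets an independent random color out of $Q$, and the colors are announced. They cut $D'$ into a $Q\times Q$ array of blocks. Together with an even partition of the columns, they cut $B'$ into a $Q\times p$ array. The blocks are padded to equal sizes.

\item Each nonzero entry of $D'$ is sent to a random node. That node forwards it to every node whose left form involves the block of the entry.

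\item The positions within a block of $B'$ are divided evenly among the nodes. For each of its positions, a node collects the $Qp$ entries at this position, evaluates all right forms, and sends each value to the owner of the product.

\item Each owner computes its product. The blocks of $D'B'$ are decoded position by position, symmetrically to Step 6, and node $j$ collects the $j$-th column. By adding up the pieces of each row, and then summing along the tree from the root, it obtains the $j$-th column of $AB$. It tells each node $i$ whether the $i$-th entry is nonzero.
\end{enumerate}

Note that in Step 4 we have $k\le m$, $\rho\le Q<3\rho$ and $2^{-16}n<16^N\le n$. The output is correct by Lemma~\ref{lem:alg}, so it remains to count the rounds.

\begin{lemma}\label{lem:steps}
W.h.p., if $\rho\le n^{1/14}$ then $CODED(A,B)$ uses $O(K+\log^3n)$ rounds.
\end{lemma}
\begin{proof}
Apart from Fact~\ref{fact:mst}, Steps 1--4 involve only transpositions and announcements of $O(n)$ words in total. These take $O(1)$ rounds.

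By the Chernoff bound, w.h.p.\ each color has $O(n/Q)$ rows and columns. By K\"onig's theorem, the nonzero entries of $D'$ split into $\rho$ matchings. The entries of one matching fall into the blocks independently, so w.h.p.\ each block gets $O(n/Q^2)$ of them. Thus, each block has $O(n/Q)$ nonzero entries, and each owner needs $O((Q+N)n/Q)=O(n\log n)$ entries. By the Chernoff bound again, w.h.p.\ each link carries $O(\log n)$ messages in Step 5.

A block of $B'$ or of $D'B'$ has $O(n^2/(Qp))=O(Kn)$ positions, so each node is in charge of $O(K)$ of them. It collects $O(KQp)=O(n)$ entries, which takes $O(1)$ rounds by Fact~\ref{fact:route}. It then sends $O(K)$ values to each owner directly. The same count applies to Step 7. \qed
\end{proof}

\begin{theorem}\label{theo:upper}
Let $M$ be the smaller of the MST costs of the rows of $A$ and of the columns of $B$, and let $\mu=\log_n(M/n+2)$. W.h.p., the Boolean product of $A$ and $B$ can be computed in $\tilde O(n^{7\mu^2})$ rounds on the congested clique.
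\end{theorem}
\begin{proof}
Run Step 1 on $(A,B)$ and on the transposed pair $(B^{\top},A^{\top})$, and continue with the pair that gives the sparser $D$. Then $\rho=O(n^\mu)$. If $\rho\le n^{1/14}$, apply Lemma~\ref{lem:steps} and note that
$$\frac{3k^2}{4m}\le\frac{12\ln2}{\ln^23}\cdot\frac{\ln^2\rho}{\ln n}+O(1)\le7\mu^2\ln n+O(1).$$
Otherwise, $\mu\ge\frac1{14}-O(\frac1{\log n})$, so Step 2 takes $\tilde O(n^{\mu/2})=\tilde O(n^{7\mu^2})$ rounds. \qed
\end{proof}

The same estimates show that there are block schemes of cost $\tilde O(n^{7\mu^2})$ in the sense of (\ref{eq:cost}). For $\mu\le\frac1{14}$, use Lemma~\ref{lem:alg}; otherwise, use the scheme of cost $O(\sqrt\rho)$.

\section{Lower Bounds for Clustered Matrices}

In this section, $\rho=n^\mu$, $\sigma$ and $R$ are as in Section~\ref{sec:schemes}. Call a product of a block scheme \emph{heavy} if $\sigma w_t\ge1$, and \emph{light} otherwise. The left factor of a heavy product is dense even though $A$ is sparse.

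\begin{lemma}\label{lem:basic}
A block scheme of cost $R$, given by an algorithm for $\langle x,y,z\rangle$ with $r$ products, satisfies the following.
\begin{enumerate}
\item[(a)] $\min\{xz,yz\}\ge n/R$ and $r\le R\min\{xz,yz\}$.
\item[(b)] $\sum_t\min\{1,\sigma w_t\}\le32Rxy$.
\item[(c)] If some product is heavy, then $xy\ge n/(32R)$.
\item[(d)] If no product is heavy, then $z\le32R/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\ell_t\ge n^2/(xz)$ and $\ell_t\ge n^2/(yz)$, so (a) follows from (\ref{eq:cost}). At least $n^2/(4xy)$ positions are unpadded in all blocks of $A$. By Lemma~\ref{lem:form}, $\ell_t\ge\frac{n^2}{32xy}\min\{1,\sigma w_t\}$. This gives (b) and (c).

For (d), set one left variable to $1$ and the others to $0$. The algorithm then computes a linear map of rank $z$, so the variable occurs in at least $z$ products. Hence, $\sum_tw_t\ge xyz$, and (b) yields $\sigma xyz\le32Rxy$. \qed
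\end{proof}

\subsection{Mild Clustering Does Not Help}

To profit from mild sparsity, a scheme would have to keep its heavy products few and leave the rest of the work to light ones. Splits of this kind underlie the algorithms in \cite{YZ,AV}. We bound what the light products can contribute.

\begin{lemma}\label{lem:light}
Take a bilinear algorithm for $\langle x,y,z\rangle$ and any $h$ of its products. Let $W$ be the total weight of the remaining ones. Then
$$x^{\theta_1}y^{\theta_2}z^{\theta_3}\le h+(xy)^{1-\omega/3}\,W^{\omega/3}.$$
\end{lemma}
\begin{proof}
Let the left variable $e$ occur in $s_e$ of the remaining products, so that $\sum_es_e=W$. Expand the left forms of these products and group the terms by variable. The terms containing $e$ multiply one scalar by $s_e$ linear forms. Therefore,
$$\langle x,y,z\rangle\le\big(h\odot\langle1,1,1\rangle\big)\oplus\bigoplus_{e:\,s_e>0}\langle1,1,s_e\rangle .$$
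Fact~\ref{fact:spec} gives $x^{\theta_1}y^{\theta_2}z^{\theta_3}\le h+\sum_es_e^{\omega/3}$. There are $xy$ variables, so the lemma follows by concavity. \qed
\end{proof}

\begin{theorem}\label{theo:dense}
Let $\delta=(1-\frac2\omega)(\frac3\omega-1)$. Over any field, if $\mu\ge1-\delta$ then every block scheme has cost at least $n^{1-2/\omega}/96$.
\end{theorem}
\begin{proof}
Put $\nu=1-2/\omega$. As $2\le\omega<2.4$, we have $\nu\le\frac16$ and $\delta\le\frac1{24}$. Also, $1/\sigma\le n^\delta$.

Suppose first that no product is heavy. From $xy\le r\le Rxz$ we get $y\le Rz$. Parts (a) and (d) of Lemma~\ref{lem:basic} give $n/R\le yz\le R(32Rn^\delta)^2$. Hence, $R\ge n^{(1-2\delta)/4}/6\ge n^\nu/6$.

Now let there be $h\ge1$ heavy products, and let $W$ be the total weight of the light ones. Put $U=\min\{xy,yz,xz\}$. By (a) and (c), $U\ge n/(32R)$. The sum in (b) equals $h+\sigma W$ and is also at most $r$. So (a) and (b) give
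$$h\le32RU,\qquad W\le32Rn^\delta U .$$
Next, write $\xi=xy/U\ge1$. We have
$$x^{\theta_1}y^{\theta_2}z^{\theta_3}=(xy)^{\frac\omega2-\theta_3}(yz)^{\frac\omega2-\theta_1}(xz)^{\frac\omega2-\theta_2}\ge U^{\omega/2}\xi^{\omega/6},$$
because the three exponents are nonnegative, they sum to $\omega/2$, and the first is at least $\omega/6$. Lemma~\ref{lem:light} now gives
$$U^{\omega/2}\xi^{\omega/6}\le32RU+\xi^{1-\omega/3}\,U\,(32Rn^\delta)^{\omega/3}.$$
Since $\omega/6\ge1-\omega/3$, division by $U\xi^{\omega/6}$ yields
$$U^{\omega/2-1}\le32R+(32Rn^\delta)^{\omega/3}.$$

Write $32R=\epsilon n^\nu$; we may assume that $\epsilon\le1$. Then $U\ge n^{2/\omega}$, so the left side is at least $n^\nu$. By the choice of $\delta$, we have $(\nu+\delta)\omega/3=\nu$, so the right side equals $(\epsilon+\epsilon^{\omega/3})n^\nu$. Thus $1\le2\epsilon^{2/3}$, and $\epsilon>\frac13$. \qed
\end{proof}

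\subsection{Strong Clustering and Block Schemes}\label{sec:block}

\begin{theorem}\label{theo:block}
Assume H, and let $\bar\mu=\min\{\mu,\frac12\}$. Every block scheme has cost at least $\frac16n^{\bar\mu^2/(4+4\bar\mu)}$.
\end{theorem}
\begin{proof}
Write $6R=n^f$ and $q=\min\{x,y\}$. We claim that $q\ge n^{\bar\mu-2f}$.

If no product is heavy, then (a) and (d) give $q\ge n/(Rz)\ge\rho/(32R^2)\ge n^{\mu-2f}$. Otherwise, note that $\max\{x,y\}z\le r\le Rqz$. Together with (c), this gives $q^2\ge xy/R\ge n/(32R^2)$, so $q\ge n^{1/2-f}$. The claim follows.

We may assume that $2f<\bar\mu$, since otherwise the theorem holds. We have $\rk\langle q,q,z\rangle\le r\le Rqz$. Lemma~\ref{lem:H} with $P=n$ gives $4f\ge(\bar\mu-2f)^2\ge\bar\mu^2-4\bar\mu f$, as required. \qed
\end{proof}

\subsection{Strong Clustering and Arbitrary Linear Schemes}\label{sec:linear}

In a general linear scheme, every left factor may contain forms in all $n^2$ entries of $A$, so the count behind Lemma~\ref{lem:basic}(d) fails. Instead, we specialize the identity in two ways. A sparse specialization shows that the width $c$ cannot be small, and a dense one that it cannot be large.

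\begin{lemma}\label{lem:narrow}
Assume H. A linear scheme of format $(a,b,c)$ and cost $R$ satisfies $16Rc\ge n^{\mu^2/8}$.
\end{lemma}
\begin{proof}
Consider all entries of all matrices $\alpha_t(A)$ as linear forms in $A$. By Lemma~\ref{lem:form} and (\ref{eq:cost}), the sum of $\min\{1,\sigma s\}$ over these forms is at most $8Rn^2$, where $s$ is the number of variables of a form.

Put $g=\lfloor n/\rho\rfloor$. Choose uniformly at random disjoint $\rho$-element sets $I_1,\dots,I_g$ of rows, and independently such sets $K_1,\dots,K_g$ of columns. A given position lies in $E=\bigcup_iI_i\times K_i$ with probability $g\rho^2/n^2\le\sigma$. So a form with $s$ variables meets $E$ with probability at most $\min\{1,\sigma s\}$. Fix a choice for which at most $8Rn^2$ forms meet $E$.

Put the same $\rho\times\rho$ matrix of variables on each $I_i\times K_i$, and zeros elsewhere in $A$. The scheme now computes $\langle\rho,\rho,gn\rangle$. Each surviving form takes part in $c$ scalar multiplications. By Lemma~\ref{lem:H} with $P=n^2$,
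$$8Rn^2c\ge\rho gn\cdot n^{\mu^2/8}\ge\tfrac12n^{2+\mu^2/8}.$$
\qed
\end{proof}

The next proof uses the standard cancellation of a common tensor factor (cf.\ Section 1.2.2 in \cite{ABZ}).

\begin{lemma}\label{lem:wide}
Assume H. For a linear scheme of format $(a,b,c)$ and cost $R$, there is an integer $q\ge c/(2R)$ such that $4R\ge\exp\big(\frac{\ln^2q}{4\ln n}\big)$.
\end{lemma}
\begin{proof}
Put $a'=\max\{a,b\}$, $q=\lfloor n/a'\rfloor$, $p=\lfloor n/c\rfloor$ and $S=\langle a',a',c\rangle$. By (\ref{eq:cost}), $a'c\le Rn$, so $q\ge n/(2a')\ge c/(2R)$. Also, $ra'c\le Rn^2\le4Rqp\,a'c$, so $r\le4Rqp$.

The scheme gives $\langle q,q,p\rangle\otimes S\le\langle n,n,n\rangle\le r\odot S$. Applying this $j$ times, we get $\langle q^j,q^j,p^j\rangle\otimes S\le r^j\odot S$. By Lemma~\ref{lem:H} with $P=n^j$,
$$r^j\rk S\ge(qp)^j\exp\Big(\frac{j\ln^2q}{4\ln n}\Big).$$
Take $j$-th roots and let $j\to\infty$. \qed
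\end{proof}

\begin{theorem}\label{theo:linear}
Assume H. Every linear scheme has cost at least $\frac16n^{\mu^4/288}$.
\end{theorem}
\begin{proof}
Write $6R=n^f$ and suppose that $f<\mu^4/288$. By Lemmata~\ref{lem:narrow} and~\ref{lem:wide},
$$q\ge\frac{n^{\mu^2/8}}{32R^2}\ge n^{\mu^2/8-2f}\ge n^{17\mu^2/144}.$$
Then Lemma~\ref{lem:wide} gives $f\ge\frac14(17\mu^2/144)^2>\mu^4/288$, a contradiction. \qed
\end{proof}

\section{Final Remarks}

Lemma~\ref{lem:light} also has a sequential consequence. Take any bilinear algorithm for $\langle n,n,n\rangle$. Let $T$ be the expected number of its products whose left form is nonzero on a random $0-1$ matrix of density $\sigma\le\frac12$. Lemmata~\ref{lem:form} and~\ref{lem:light} give
$$n^\omega\le8T+n^2\big(8T/(\sigma n^2)\big)^{\omega/3}.$$
Hence, $T=\Omega(n^\omega)$ whenever $\sigma\ge n^{-(\omega-2)(3/\omega-1)}$, which reads $\sigma\ge n^{-1/12}$ for $\omega=9/4$. At these densities, skipping the vanishing products of a fixed algorithm cannot bring a square product below $n^\omega$.

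Under H, the optimal exponent for block schemes is $\Theta(\mu^2)$, and it equals $\frac19$ for $\mu\ge\frac{26}{27}$. We do not know its exact value for smaller $\mu$, nor whether $\mu^4$ in Theorem~\ref{theo:linear} can be replaced by $\mu^2$. The main open problem is to allow the nodes to compute arbitrary bilinear maps. Lemma~\ref{lem:wide} does not extend to that case, since it cancels the local computation against a part of the matrix product.

\end{document}
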